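# How to Round Many CSPs at Once

Claude

*Autonomous unpublished manuscript*

**Abstract—** In a simultaneous constraint satisfaction problem (CSP), one assignment must do well on $k$ objectives, each a weighted set of constraints. Its value is that of the worst objective. We determine the approximability of this problem for every finite CSP when $k$ is part of the input, up to an arbitrarily small additive error in completeness and soundness. Unless P = NP, the threshold is the integrality gap of the basic *linear* program.

The threshold is determined separately for every bound on the *load* $\tau\ln k$, where $\tau$ is the largest weight of a variable in an objective. At every load, an optimal algorithm solves the linear program, folds the variables into a constant number of classes, searches for a distribution for each class, and rounds independently. In particular, the loss incurred by the Chernoff and union bounds is unavoidable, including its constant. For Max Cut and for set discrepancy, a uniformly random assignment is optimal at every load.

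The hardness proof uses only the PCP theorem and parallel repetition. A coupling inequality of Marton takes the place of Fourier analysis.

*Keywords—* constraint satisfaction, simultaneous approximation, linear programming, randomized rounding, integrality gap, hardness of approximation.

## 1. Introduction

Two questions can be asked of a convex relaxation. Can it be rounded efficiently to its integrality gap? Can any efficient algorithm do better?

For a CSP with a single objective, both have been answered. Raghavendra and Steurer [20] round the basic semidefinite program (SDP) to its integrality gap. They merge variables with similar vectors and solve the resulting constant-size instance by exhaustive search. Raghavendra [19] showed that doing better is NP-hard under the Unique Games Conjecture, a proof of which has since been announced [16].

These theorems concern an average over all constraints, so the assignment may fail completely on part of the instance. If the constraints come from many scenarios or many users, one wants a guarantee for each of them. This leads to the problem

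$$\operatorname{opt}(\mathcal I)=\max_{x\in[q]^V}\ \min_{j\le k}\ \mathop{\mathbb E}_{P\sim\mathcal P_j}P(x),$$

where each *objective* $\mathcal P_j$ is an instance of a fixed CSP $\Lambda$ on a common set $V$ of $n$ variables.

Bhangale, Kopparty and Sachdeva [5] began the systematic study of this problem. They gave constant-factor algorithms for every CSP for $k$ up to about $(\log n)^{1/4}$. They also showed that, under the Exponential Time Hypothesis, no nonzero factor is possible in general for $k=\omega(\log n)$. For Max Cut with constant $k$, the factor $0.878$ is achievable [4], while the exact Goemans–Williamson factor is Unique-Games-hard [3]. Related SDP algorithms handle a constant number of cardinality constraints [21], [13]. To our knowledge, no matching algorithm and hardness result were known for general simultaneous CSPs.

For many objectives, the classical method is that of Raghavan and Thompson [18]: solve a linear program (LP), round the variables independently, and take a union bound. This method appears wasteful. The LP sees none of the correlations that an SDP exploits, and the union bound ignores how the objectives overlap. We show that, with the right rounding probabilities, it is optimal for every CSP.

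### 1.1. Results

Let $\Lambda$ be a finite set of payoff functions $P:[q]^w\to[-1,1]$, and let $c_{\max}$ be the largest value they take. An instance is *$c$-satisfiable* if $\operatorname{opt}\ge c$.

Let $\tau$ be the maximum, over objectives $j$ and variables $i$, of the probability that a constraint drawn from $\mathcal P_j$ contains $i$. The **load** of the instance is $\tau\ln k$. Its **local load** is $\tau(1+\ln\kappa)$, where $\kappa$ is the largest number of objectives that share a variable with a given objective, itself included.

The threshold is given by the following formula:

$$S_\theta(c)=\sup_{\varphi}\ \inf_{\mathcal D}\ \sup_{t>0}\ \left\{-\frac1t\mathop{\mathbb E}_{(P,\mu)\sim\mathcal D}\ \ln\mathop{\mathbb E}_{z\sim\varphi(\mu_1)\times\dots\times\varphi(\mu_w)}e^{-tP(z)}\ -\ \frac\theta t\right\}.\tag{1}$$

Here $\varphi$ ranges over all maps from distributions on $[q]$ to distributions on $[q]$. The distribution $\mathcal D$ is finitely supported on pairs $(P,\mu)$, where $P\in\Lambda$ and $\mu$ is a distribution on $[q]^w$ with marginals $\mu_1,\dots,\mu_w$. It must satisfy $\mathbb E_{\mathcal D}\mathbb E_\mu P\ge c$. The value $S_\theta$ is constant for $\theta\ge w\ln q$, and we call it $S_\infty$. Taking $\theta=\infty$ below places no restriction on the instance.

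**Theorem 1.1.** *Fix $\Lambda$, $\theta\in(0,\infty]$ and $\varepsilon>0$. There is a deterministic polynomial-time algorithm that, given an instance of load at most $\theta$ and LP value at least $c$, finds an assignment of value at least $S_\theta(c-\varepsilon)-\varepsilon$. If instead the local load is at most $\theta$, the same value is found in expected polynomial time.*

**Theorem 1.2.** *Fix $\Lambda$, $\theta\in(0,\infty]$, $\varepsilon>0$ and $c\le c_{\max}$. There is a polynomial-time reduction from 3-Sat to instances of load at most $\theta$ such that*

1. *satisfiable formulas give $(c-\varepsilon)$-satisfiable instances;*
2. *unsatisfiable formulas give instances with $\operatorname{opt}\le S_\theta(c)+\varepsilon$.*

*All objectives have the same number of constraints. Within an objective, the constraints have equal weights and disjoint variables. With local load in place of load, the objectives can also be taken to have constant size, with each variable in a constant number of them.*

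**Theorem 1.3.** *For $\Lambda,\theta,\varepsilon,c$ as in Theorem 1.2, there is an instance of load at most $\theta$ with LP value at least $c-\varepsilon$ and $\operatorname{opt}\le S_\theta(c)+\varepsilon$. Given rational parameters, one can compute a number between $S_\theta(c)-\varepsilon$ and $S_\theta(c+\varepsilon)+\varepsilon$.*

The curve $S_\theta$ is continuous below $c_{\max}$ (Lemma 3.2), so the shifts in $c$ disappear there.

**Corollary 1.4.** *Fix $\Lambda$, $\theta\in(0,\infty]$ and $c<c_{\max}$. Among instances of load at most $\theta$ and LP value at least $c$, the infimum of $\operatorname{opt}$ is $S_\theta(c)$. On $c$-satisfiable instances of load at most $\theta$, for every $\varepsilon>0$, the value $S_\theta(c)-\varepsilon$ is achievable in polynomial time, and $S_\theta(c)+\varepsilon$ is not unless P = NP.*

Formula (1) can often be evaluated. Let $s_\rho(\theta)$ be the least $s\in[0,\rho]$ with

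$$s\ln\frac s\rho+(1-s)\ln\frac{1-s}{1-\rho}\le\theta .$$

**Corollary 1.5.** *In each of the following cases, $S_\theta(c)=s_\rho(\theta)$ for all $\theta$ and all $c\le1$.*

1. *$\Lambda$ is Max Cut, and $\rho=1/2$.*
2. *$\Lambda$ consists of all shifts $z\mapsto P(z+a)$ of a predicate $P$ on $\mathbb Z_q^w$ of density $\rho<1$, and $P^{-1}(1)$ supports a distribution with uniform marginals.*

This is the value guaranteed by a uniformly random assignment. For example, suppose one cut contains a $1-\varepsilon$ fraction of the edges of every graph in a list. However small a constant the load is, it is NP-hard to find a cut containing a $\frac12+\varepsilon$ fraction of each.

**Corollary 1.6.** *Let $\alpha=1/2$ for Max Cut and Max DiCut, $\alpha=3/4$ for Max Sat with clauses of length at most $w$, where $w\ge2$, and $\alpha=q^{1-w}$ for the CSP of all predicates on $[q]^w$. At load at most $\theta$, the value $\alpha\cdot\operatorname{opt}-\sqrt{2\theta}-\varepsilon$ is achievable in polynomial time. For every $\theta>0$, achieving a factor $\alpha+\varepsilon$ at load at most $\theta$ is NP-hard.*

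The three theorems are proved for a more general promise problem (Section 3.1), which also covers discrepancy.

**Corollary 1.7.** *Fix $\theta,\varepsilon>0$. Suppose we are given $k$ sets of a common size $m$, with $\ln k\le\theta m$, that admit a $\pm1$ coloring of discrepancy at most $\varepsilon m$. It is NP-hard to find a coloring of discrepancy less than $(1-2s_{1/2}(\theta)-\varepsilon)m$.*

As $\theta\to0$, we have $1-2s_{1/2}(\theta)\sim\sqrt{2\theta}$. So the random-coloring bound $\sqrt{2m\ln k}$ has the best possible constant for sets of logarithmic size. Earlier hardness results treat $O(n)$ sets of unrestricted size up to a constant factor [6], or sets of constant size [2], [11].

The results have two limitations. First, Theorem 1.2 uses an unbounded number of objectives. For constant $k$, SDPs do help [4], and we do not determine the threshold. Second, the loss in completeness cannot be removed at $c=c_{\max}$, since a cut containing all edges of all graphs is easy to find when it exists.

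## 2. Proof Overview

The algorithm follows the folding method of [20]. Variables with nearly equal LP marginals are put in one class, and a distribution for each class is found by exhaustive search. The innermost expression in (1) is what a Chernoff bound then guarantees for each objective.

The main work is the hardness proof. We describe it for Max Cut at small load. Consider the long code with a block of variables for each string $y\in\{\pm1\}^R$. An assignment defines $f(y)$, the fraction of block $y$ that is set to $+1$. The usual test joins $y$ to a noisy copy of $-y$. The majority function does well on this test, which reflects the power of the SDP.

With many objectives, we can include *every* test on which all dictators do well. It suffices to find one on which $f$ does badly, and this test may depend on $f$. Choose a number $z$ such that $f\approx z$ on a set $\mathcal A$ of constant measure. Draw $y$ at random, and move each of $y$ and $-y$ into $\mathcal A$. On the resulting edges, the assignment cuts a fraction of about $2z(1-z)\le\frac12$.

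By Marton's coupling [14], the move can be made so that, outside a set $I$ of bounded size, every coordinate is rarely changed. Hence all dictators outside $I$ still cut nearly every edge. For majority, $I$ is empty when $R$ is large. For a dictator, $I$ is its coordinate.

To dispose of $I$, we use Label Cover in the manner of Feige's reduction to Set Cover [7]. Each vertex $b$ on one side has a long code, and thus a bad test and a list $I_b$. For a vertex $a$ on the other side, average the bad tests of its neighbors. If the Label Cover instance has small value, then for most $a$, every label of $a$ misses almost all the lists. The averaged test is then passed by every label of $a$, so it is one of our objectives, and the assignment does badly on it.

Earlier general conversions of LP gaps into hardness, such as [12], start from Unique Games. Our bad test never compares two long codes within one constraint, so the projections need not be bijections.

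Finally, to match the Chernoff bound, we replace each test by about $e^{\theta m}$ samples of $m$ disjoint constraints. For every assignment, one of these samples deviates as far as the Chernoff bound allows.

## 3. Preliminaries

Let $\Delta$ be the set of distributions on $[q]$. Distances between distributions are in total variation. Payoffs, weights and parameters supplied to algorithms are rational.

### 3.1. Simultaneous Constraint Satisfaction Problems

We allow the promise and the goal to use different payoffs. A *pair* $(P,Q)$ consists of functions $P:[q]^w\to[-1,1]^d$ and $Q:[q]^w\to[-1,1]$. For a vector, "$\ge c$" means that every coordinate is at least $c$. A *sort* is a finite nonempty set of pairs. A *template* $\Gamma$ is a finite nonempty set of sorts. A CSP $\Lambda$ is the template whose only sort is $\{(P,P):P\in\Lambda\}$.

A *constraint* $C$ is a pair $(P_C,Q_C)$ applied to $w$ distinct variables. Payoffs of smaller arity are padded with fresh variables, which does not change either load. An *objective* $\mathcal P_j$ is a distribution over constraints whose pairs lie in one sort. For an assignment $x$, put

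$$P_j(x)=\mathop{\mathbb E}_{C\sim\mathcal P_j}P_C(x),\qquad Q_j(x)=\mathop{\mathbb E}_{C\sim\mathcal P_j}Q_C(x).$$

An instance is *$c$-satisfiable* if some $x$ has $P_j(x)\ge c$ for all $j$. The *value* of $x$ is $\min_jQ_j(x)$, and $\operatorname{opt}$ is the largest value. An instance without objectives has load $0$.

### 3.2. LP Relaxation

The LP has a distribution $p_i\in\Delta$ for each variable $i$, and a distribution $\mu_{j,C}$ on $[q]^w$ for each constraint $C$ of each objective $j$.

> **Basic LP.** Maximize $c$ subject to
>
> - $\mathbb E_{C\sim\mathcal P_j}\,\mathbb E_{z\sim\mu_{j,C}}P_C(z)\ge c$ for every $j$;
> - the marginal of $\mu_{j,C}$ at each variable $i$ of $C$ is $p_i$.

A $c$-satisfiable instance has LP value at least $c$.

A *configuration* is a triple $(P,Q,\mu)$, with $\mu$ a distribution on $[q]^w$. A *profile* $\mathcal D$ is a finitely supported distribution on configurations of one sort. Its *completeness* is $\mathbb E_{\mathcal D}\mathbb E_\mu P$. An LP solution thus assigns a profile to each objective. For a general template, the hypothesis $c\le c_{\max}$ in Theorems 1.2 and 1.3 means that some profile has completeness at least $c$.

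### 3.3. The Threshold Curve

An *experiment* is a payoff $Q$ together with a distribution $\nu$ on $[q]^w$. For a finitely supported distribution $\mathcal E$ on experiments and $0\le\theta<\infty$, define

$$\Psi_t(\mathcal E)=-\frac1t\mathop{\mathbb E}_{(Q,\nu)\sim\mathcal E}\ln\mathop{\mathbb E}_{z\sim\nu}e^{-tQ(z)},\qquad v_\theta(\mathcal E)=\sup_{t>0}\Big(\Psi_t(\mathcal E)-\frac\theta t\Big).$$

Call $\mathcal E$ and $\mathcal E'$ *$\eta$-close* if they can be coupled so that, except with probability $\eta$, the payoffs agree and the distributions are within distance $\eta$.

**Lemma 3.1.** *Let $0\le\theta<\infty$ and $0<\gamma<1$.*

1. *$v_\theta(\mathcal E)$ lies in $[-1,1]$ and is convex in $\mathcal E$. Moreover, $v_0=\mathbb E_{\mathcal E}\mathbb E_\nu Q$ and $v_0-\sqrt{2\theta}\le v_\theta\le v_0$.*
2. *$v_{(1-\gamma)\theta}\le v_\theta+2\gamma$.*
3. *Restricting $t$ to $[\gamma,\max(1,\theta/\gamma)]$ lowers $v_\theta$ by at most $\gamma$.*
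4. *There is a computable $\eta=\eta(\theta,\gamma)>0$ such that $|v_\theta(\mathcal E)-v_\theta(\mathcal E')|\le\gamma$ whenever $\mathcal E$ and $\mathcal E'$ are $\eta$-close.*

The proof is routine and appears in the Appendix.

A *rounding function* is any map $\varphi:\Delta\to\Delta$. It is *integral* if all its values are point masses. Let $\varphi(\mathcal D)$ be the distribution of the experiment $(Q,\varphi(\mu_1)\times\dots\times\varphi(\mu_w))$ for $(P,Q,\mu)\sim\mathcal D$. Extending (1), set

$$S_\theta(c)=\sup_\varphi\ \inf\big\{v_\theta(\varphi(\mathcal D)):\ \mathcal D\text{ has completeness}\ge c\big\},$$

where the empty infimum is $1$. This is nondecreasing in $c$ and nonincreasing in $\theta$.

**Lemma 3.2.**

1. *For $\theta\ge w\ln q$, the supremum may be restricted to integral $\varphi$, and $S_\theta$ does not depend on $\theta$.*
2. *For a CSP, $S_\theta$ is convex on $(-\infty,c_{\max}]$, and hence continuous below $c_{\max}$.*

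*Proof.* For integral $\varphi$, the quantity $\Psi_t$ does not depend on $t$, so $v_\theta=v_0$. For arbitrary $\varphi$, let $\varphi^*(p)$ be the point mass at a most likely letter of $\varphi(p)$. In each experiment, the outcome $z^*$ selected by $\varphi^*$ has probability at least $q^{-w}$. Therefore

$$-\tfrac1t\ln\mathbb E\,e^{-tQ}\le Q(z^*)+\tfrac{w\ln q}t .$$

For $\theta\ge w\ln q$ this gives $v_\theta(\varphi(\mathcal D))\le v_0(\varphi^*(\mathcal D))$, which proves part 1.

For a CSP, any mixture of profiles is a profile. Completeness is linear and $v_\theta$ is convex, so for each $\varphi$ the infimum is convex in $c$. A supremum of convex functions is convex. ∎

## 4. Rounding Simultaneous CSPs

Fix a small $\gamma>0$. Let $W\subset\Delta$ be a finite grid, with a map $p\mapsto\tilde p\in W$ that fixes $W$ and moves each point by at most $\gamma/w$. We *fold* an LP solution by putting variable $i$ in the class $\tilde p_i$.

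**Lemma 4.1 (Robustness).** *For every distribution $\mu$ on $[q]^w$, there is a distribution within distance $\gamma$ whose marginals are $\tilde\mu_1,\dots,\tilde\mu_w$. Making this replacement throughout a profile $\mathcal D$ gives a profile $\tilde{\mathcal D}$ whose completeness is smaller by at most $2\gamma$.*

*Proof.* Draw $z\sim\mu$, and resample each $z_i$ using an optimal coupling of $\mu_i$ and $\tilde\mu_i$. The tuple changes with probability at most $\gamma$. ∎

For a product distribution $\nu=\prod_{i\in V}\nu_i$, let $\mathcal E_j(\nu)$ be the distribution of the experiment $(Q_C,\nu|_C)$ for $C\sim\mathcal P_j$.

**Lemma 4.2 (Independent rounding).** *Suppose we are given $\nu$, a number $s$, and bounded numbers $t_j\ge\gamma$ such that*

$$\Psi_{t_j}(\mathcal E_j(\nu))-\theta/t_j\ge s+\gamma\quad\text{for all }j.$$

*If the load is at most $\theta$, an assignment of value at least $s$ can be found in deterministic polynomial time. If the local load is at most $\theta$, one can be found in expected polynomial time.*

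We first deduce the rounding theorem.

*Proof of Theorem 1.1.* Let $\gamma=\varepsilon/5$ and $S=S_\theta(c-2\gamma)$. Solve the LP and fold the solution. By Lemma 4.1, the folded profile $\tilde{\mathcal D}_j$ of each objective has completeness at least $c-2\gamma$. Hence some $\varphi$ satisfies

$$v_\theta(\varphi(\tilde{\mathcal D}_j))\ge S-\gamma\quad\text{for all }j.$$

Only the values of $\varphi$ on $W$ matter. For $\nu_i=\varphi(\tilde p_i)$, we have $\varphi(\tilde{\mathcal D}_j)=\mathcal E_j(\nu)$.

If $\theta\ge w\ln q$, including $\theta=\infty$, we may take $\varphi$ integral and use $v_0$. The displayed quantity is then the actual value of objective $j$. It suffices to try all maps $W\to[q]$.

Otherwise, let $\eta$ be as in Lemma 3.1(4), and try all maps from $W$ to a finite $(\eta/w)$-net of $\Delta$. One of them has $v_\theta\ge S-2\gamma$ on every objective. For each map and each $j$, search for $t_j$ on a fine grid in the interval of Lemma 3.1(3). Allowing an error of $\gamma$ for the grid and the arithmetic, we find $\nu$ and $t_j$ with $\Psi_{t_j}-\theta/t_j\ge S-4\gamma$ for all $j$. Lemma 4.2 then gives an assignment of value at least $S-5\gamma$. ∎

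### 4.1. Proof of Lemma 4.2

We combine the Hölder argument behind read-$k$ tail bounds [8], [9] with pessimistic estimators [17]. Let $\lambda_{j,C}$ be the weight of $C$ in $\mathcal P_j$, and put

$$\Phi_j(\nu)=e^{t_js/\tau}\prod_C\Big(\mathop{\mathbb E}_\nu e^{-t_jQ_C}\Big)^{\lambda_{j,C}/\tau}=\exp\Big(\frac{t_j}\tau\big(s-\Psi_{t_j}(\mathcal E_j(\nu))\big)\Big).$$

By hypothesis, $\Phi_j(\nu)\le e^{-\theta/\tau}e^{-\gamma^2}$. At a point mass $x$, we have $\Phi_j=e^{t_j(s-Q_j(x))/\tau}$.

Fix one variable $i$ to a letter drawn from $\nu_i$. The exponents of the factors that change sum to at most $1$, by the definition of $\tau$. By Hölder's inequality, $\Phi_j$ does not increase in expectation.

If $\tau\ln k\le\theta$, then initially $\sum_j\Phi_j\le e^{-\gamma^2}$. Fix the variables in turn, each time minimizing this sum to within a factor $e^{\gamma^2/2n}$. This takes polynomial time, since $\tau\ge1/n$. The final sum is less than $1$, so $Q_j(x)>s$ for all $j$.

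If $\tau(1+\ln\kappa)\le\theta$, then Markov's inequality gives $\Pr_{x\sim\nu}[Q_j(x)<s]\le\Phi_j(\nu)\le1/(e\kappa)$. Each of these events shares variables with at most $\kappa-1$ others. Under this condition, the Moser–Tardos algorithm [15] avoids all of them after $O(k)$ expected resamplings. ∎

## 5. Coupling & Sampling

We now prove Theorems 1.2 and 1.3. By Lemma 3.2, we may assume $0<\theta<\infty$. Fix $c\le c_{\max}$ and $0<\gamma<1/3$. Write $S=S_\theta(c)$, and keep $W$ and $\eta$ as above.

Let $\mathcal B$ be a finite set of *blocks*. A *slot* is a tuple $(P,Q,\beta_1,\dots,\beta_w)$, where the $\beta_i\in\mathcal B$ need not be distinct. A *pattern* is a distribution $D$ on slots of one sort. For $f:\mathcal B\to\Delta$, let $f(D)$ be the distribution of the experiment $(Q,f(\beta_1)\times\dots\times f(\beta_w))$.

The first step finds, for every long-code table, a pattern on which the table does badly and almost all dictators do well. The second step turns patterns into objectives.

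### 5.1. Coupling

**Lemma 5.1 (Marton [14]).** *Let $p\in\Delta$ and $\mathcal A\subseteq[q]^R$ with $p^R(\mathcal A)\ge1/N$. There is a coupling $(Y,Y')$ with $Y\sim p^R$ and $Y'\in\mathcal A$ such that*

$$\sum_{r\in[R]}\Pr[Y_r\ne Y'_r]^2\le\tfrac12\ln N.$$

*Proof.* Give $Y'$ the law of $p^R$ conditioned on $\mathcal A$. Let $p'_r$ be the conditional law of $Y'_r$ given $Y'_1,\dots,Y'_{r-1}$. Generate the coordinates in order, drawing $(Y_r,Y'_r)$ from an optimal coupling of $p$ and $p'_r$. Both strings then have the required laws. By the inequalities of Pinsker and Jensen,

$$\Pr[Y_r\ne Y'_r]^2\le\tfrac12\,\mathbb E\,\mathrm{KL}(p'_r\|p).$$

By the chain rule, these expected divergences sum to $\ln(1/p^R(\mathcal A))$. ∎

**Lemma 5.2 (Every table has a bad pattern).** *There is $K=K(\Gamma,\theta,\gamma)\ge1$ with the following property. For every $R$ and every $f:[q]^R\to\Delta$, there are a set $I\subseteq[R]$ with $|I|\le K$ and a pattern $D$ on the blocks $[q]^R$ such that*

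$$v_\theta(f(D))\le S+2\gamma\tag{2}$$

*and, for every $r\notin I$,*

$$\mathop{\mathbb E}_{(P,Q,y^1,\dots,y^w)\sim D}P(y^1_r,\dots,y^w_r)\ge c-4\gamma.\tag{3}$$

*Proof.* Partition $\Delta$ into $N$ cells of diameter at most $\eta/w$. The number $N$ does not depend on $R$. For each $p\in W$, choose a cell whose preimage $\mathcal A_p$ under $f$ has $p^R(\mathcal A_p)\ge1/N$. Let $\varphi(p)$ be a point of this cell. Extend $\varphi$ to $\Delta$ by $\varphi(p)=\varphi(\tilde p)$.

For each $p\in W$, take the coupling of Lemma 5.1 for $\mathcal A_p$. Let $I$ be the set of coordinates $r$ for which $\Pr[Y_r\ne Y'_r]>\gamma/w$ in at least one of these couplings. Then

$$|I|\le\frac{|W|\,w^2\ln N}{2\gamma^2},$$

which is independent of $R$ and $f$.

By the definition of $S$, some profile $\mathcal D$ of completeness at least $c$ has $v_\theta(\varphi(\mathcal D))\le S+\gamma$. Its folded profile $\tilde{\mathcal D}$ has marginals in $W$ and completeness at least $c-2\gamma$. Also $\varphi(\tilde{\mathcal D})=\varphi(\mathcal D)$. Define $D$ by the following procedure.

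1. Draw $(P,Q,\mu)\sim\tilde{\mathcal D}$.
2. Draw the $R$ columns of a $w\times R$ matrix independently from $\mu$. Row $Y^i$ then has law $\mu_i^R$.
3. For each $i$, draw $y^i\in\mathcal A_{\mu_i}$ from the coupling for $\mu_i$, conditioned on its first string being $Y^i$.
4. Output the slot $(P,Q,y^1,\dots,y^w)$.

Each $f(y^i)$ is within $\eta/w$ of $\varphi(\mu_i)$. So $f(D)$ and $\varphi(\tilde{\mathcal D})$ are $\eta$-close, which gives (2). For $r\notin I$, step 3 changes column $r$ with probability at most $\gamma$. This lowers the expectation of $P$ by at most $2\gamma$, which gives (3). ∎

### 5.2. Sampling

Give each block its own set of $m^3$ variables. An assignment $x$ defines $f_x:\mathcal B\to\Delta$, where $f_x(\beta)$ is the empirical distribution of $x$ on block $\beta$.

An *$m$-pattern* is a pattern whose weights are multiples of $1/m$. We regard it as a list of $m$ slots. A *realization* replaces each of the $wm$ block occurrences in the list by a variable of that block, with all these variables distinct. It is an objective consisting of $m$ disjoint constraints of weight $1/m$.

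**Lemma 5.3.** *Fix $\mathcal B$. For all sufficiently large $m$, every $m$-pattern $D$ has a family $\mathcal F(D)$ of at most $e^{(1-\gamma)\theta m}$ realizations with the following property. For every assignment $x$, some member of $\mathcal F(D)$ has $Q$-value at most $v_\theta(f_x(D))+8\gamma$.*

*Proof.* Fix $D$ and $x$, and write $\Psi_t=\Psi_t(f_x(D))$. Put $\theta'=(1-3\gamma)\theta$ and $T=\max(1,\theta/\gamma)$.

Let $\mathbb P$ choose each of the $wm$ variables independently and uniformly from its block, with repetitions allowed. Let $X_i$ be the $Q$-payoff of slot $i$ under $x$, and let $\bar X$ be the average of the $X_i$. Put

$$g(t)=-\frac1m\sum_i\ln\mathbb E\,e^{-tX_i}=t\Psi_t .$$

Let $\mathbb P_t$ have density $e^{m(g(t)-t\bar X)}$ with respect to $\mathbb P$. Under $\mathbb P_t$ the slots are still independent, and $\bar X$ has mean $g'(t)$.

The function $h(t)=g(t)-tg'(t)$ is continuous and vanishes at $0$. It is nonnegative because $g$ is concave and $g(0)=0$. We claim that some $t\in(0,T]$ satisfies

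$$h(t)\le\theta'\quad\text{and}\quad g'(t)\le v_{\theta'}(f_x(D))+\gamma.\tag{4}$$

If $h(T)\le\theta'$, take $t=T$; then $g'(T)\le\Psi_T\le v_{\theta'}+\theta'/T$. Otherwise take $t$ with $h(t)=\theta'$; then $g'(t)=\Psi_t-\theta'/t\le v_{\theta'}$.

Let $G$ be the event that the chosen variables are distinct and

$$|\bar X-g'(t)|\le\min(\gamma,\gamma\theta/T).$$

Under $\mathbb P_t$, the variance of $\bar X$ is at most $1/m$. The law of each slot has density at most $e^{2T}$ with respect to its law under $\mathbb P$. So a repetition occurs with probability at most $e^{4T}(wm)^2/m^3$. Hence $\mathbb P_t(G)\ge\frac12$ for large $m$, uniformly in $D$ and $x$.

On $G$, the density of $\mathbb P_t$ is at most $e^{m(h(t)+\gamma\theta)}\le e^{(1-2\gamma)\theta m}$. Therefore

$$\mathbb P(G)\ge\tfrac12e^{-(1-2\gamma)\theta m}.$$

Also on $G$, by (4) and Lemma 3.1(2), we have $\bar X\le v_{\theta'}+2\gamma\le v_\theta+8\gamma$.

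Now draw $\lfloor e^{(1-\gamma)\theta m}\rfloor$ independent samples from $\mathbb P$, which does not depend on $x$. For a given $x$, all samples miss $G$ with probability at most $\exp(-e^{\gamma\theta m}/4)$. There are only $q^{|\mathcal B|m^3}$ assignments. For large $m$, some choice of samples therefore works for all of them. Discard the samples that contain a repetition. ∎

We will use two further facts for fixed $\mathcal B$ and large $m$. There are only $m^{O(1)}$ $m$-patterns. Also, every pattern is within distance $\min(\eta,\gamma/2)$ of an $m$-pattern supported on a subset of its slots. Passing to this $m$-pattern changes $v_\theta$, and every expectation of $P$, by at most $\gamma$.

### 5.3. Proof of Theorem 1.2

We use the following consequence of the PCP theorem [1] and parallel repetition [22], in the regular form of [7].

**Theorem 5.4 (Label Cover).** *For every $\delta>0$ there are constants $L,R,d_A,d_B$ and a polynomial-time reduction from 3-Sat with the following output. It produces a bipartite graph on $A\cup B$, with all degrees $d_A$ on $A$ and $d_B$ on $B$, and a map $\pi_{ab}:[L]\to[R]$ for each edge. A labeling $\ell$ satisfies the edge $ab$ if $\pi_{ab}(\ell(a))=\ell(b)$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies at most a $\delta$ fraction of the edges.*

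We may assume $\varepsilon<1$. Choose the constants in this order. Set $\gamma=\varepsilon/11$, and take $K$ from Lemma 5.2. Apply Theorem 5.4 with $\delta=\gamma/(2K|\Gamma|)$, where $|\Gamma|$ is the number of sorts. Finally, let $m$ be a sufficiently large constant.

**Construction.** There is a block $(b,y)$ of $m^3$ variables for every $b\in B$ and $y\in[q]^R$. For $a\in A$, let $\mathcal B_a$ consist of the blocks $(b,y)$ with $b$ adjacent to $a$. A label $\ell\in[L]$ of $a$ assigns the letter $y_{\pi_{ab}(\ell)}$ to the block $(b,y)$.

Call an $m$-pattern on $\mathcal B_a$ *admissible* if, for every $\ell\in[L]$, the expectation of $P$ on these letters is at least $c-7\gamma$. The objectives of $a$ are the members of $\mathcal F(D)$, over all admissible $D$.

The sets $\mathcal B_a$ all have the same constant size. So the families $\mathcal F(D)$ can be fixed in advance, and the construction takes polynomial time. For large $m$, each $a$ has at most

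$$K_0=e^{(1-\gamma/2)\theta m}$$

objectives.

**Completeness.** Given a labeling that satisfies all edges, give every variable in block $(b,y)$ the letter $y_{\ell(b)}$. On $\mathcal B_a$ these are the letters assigned by $\ell(a)$. By admissibility, every objective has $P$-value at least $c-7\gamma$.

**Soundness.** Suppose the formula is unsatisfiable, and let $x$ be any assignment. We show that

> $(*)$ at least half of the vertices $a\in A$ have an objective whose $Q$-value under $x$ is at most $S+11\gamma$.

For each $b$, apply Lemma 5.2 to the table $y\mapsto f_x(b,y)$. This gives a list $I_b$ and a pattern $D_b$ on the blocks of $b$. Put

$$H(a)=\max_{\ell\in[L]}\ \Pr_{b\sim a}\big[\pi_{ab}(\ell)\in I_b\big].$$

Label each $a$ by a maximizer. Label each $b$ by a random element of $I_b$, or arbitrarily if $I_b$ is empty. In expectation, this satisfies at least a fraction $\mathbb E_aH(a)/K$ of the edges. Hence $\mathbb E_aH(a)\le\delta K$, and at least half of the vertices $a$ have $H(a)\le\gamma/|\Gamma|$.

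Fix such an $a$. At least a $1/|\Gamma|$ fraction of its neighbors have patterns of one common sort. Let $D$ be the average of $D_b$ over these neighbors. By (2) and convexity,

$$v_\theta(f_x(D))\le S+2\gamma.$$

For any label $\ell$, at most a $\gamma$ fraction of these neighbors have $\pi_{ab}(\ell)\in I_b$. Inequality (3) applies to all the others. So the expectation of $P$ under $D$, on the letters assigned by $\ell$, is at least $c-6\gamma$.

Pass to a nearby $m$-pattern $D'$. It is admissible, and $v_\theta(f_x(D'))\le S+3\gamma$. Lemma 5.3 now proves $(*)$.

**Local load.** We have $\tau=1/m$ and $\kappa\le d_Ad_BK_0$. The local load is therefore at most $\theta$ for large $m$. This proves the local-load version of the theorem.

**Load.** Let $u=\lceil1+\ln|A|\rceil$, and take $2|\Gamma|u$ disjoint copies of the instance. Form a new objective as follows. Choose a vertex $a$, a sort, and $u$ distinct copies. In each of these copies, choose an objective of $a$ of that sort. Average the $u$ chosen objectives. The final instance consists of all objectives formed in this way.

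Each new objective has $mu$ disjoint constraints of equal weight. The number of objectives satisfies

$$k\le|A|\cdot|\Gamma|\cdot2^{2|\Gamma|u}K_0^u,$$

which is polynomial in $|A|$. For large $m$, the load is

$$\frac{\ln k}{mu}\le\Big(1-\frac\gamma2\Big)\theta+\frac{1+\ln|\Gamma|+2|\Gamma|}m\le\theta.$$

Completeness is inherited by using the same assignment on every copy. For soundness, apply $(*)$ to each copy separately. Some $a$ has an objective of value at most $S+11\gamma$ in at least $|\Gamma|u$ copies. At least $u$ of these objectives have the same sort. The average of $u$ of them is an objective of the final instance, and its value is at most $S+\varepsilon$. ∎

### 5.4. Proof of Theorem 1.3

**The gap instance.** Take $\gamma=\varepsilon/11$ and $\mathcal B=W$. Call an $m$-pattern *LP-feasible* if each slot $(P,Q,p_1,\dots,p_w)$ can be given a distribution with marginals $p_1,\dots,p_w$ so that the resulting profile has completeness at least $c-3\gamma$. The instance consists of the families $\mathcal F(D)$ for all LP-feasible $D$.

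For large $m$, its load is at most $\theta$. Giving the marginal $p$ to all variables of block $p$ shows that its LP value is at least $c-3\gamma$.

Given an assignment $x$, let $\varphi(p)=f_x(\tilde p)$. Choose a profile $\mathcal D$ of completeness at least $c$ with $v_\theta(\varphi(\mathcal D))\le S+\gamma$. Fold it. Merge configurations that have the same pair and the same marginals, by averaging their distributions. The result is a pattern on $W$ with a local distribution for each slot. A nearby $m$-pattern $D'$ is LP-feasible and has $v_\theta(f_x(D'))\le S+2\gamma$. By Lemma 5.3, the value of $x$ is at most $S+10\gamma$.

**Computing the curve.** Define $S^W(c)$ like $S_\theta(c)$, but using only profiles with marginals in $W$. Then

$$S_\theta(c)\le S^W(c)\le S_\theta(c+2\gamma).$$

The first inequality is immediate. For the second, extend a rounding function from $W$ by $\varphi(p)=\varphi(\tilde p)$ and use Lemma 4.1.

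After merging, a profile of a given sort with marginals in $W$ is described by the joint probabilities of a slot and an outcome $z\in[q]^w$. The marginal and completeness conditions are linear in these finitely many numbers. By Lemma 3.1, we may restrict $\varphi$ to a finite net and $t$ to a finite grid, with any prescribed error. For each $\varphi$ and each sort, the infimum is then a linear program. This approximates $S^W(c)$ to within $\varepsilon$. ∎

## 6. Evaluating the Threshold

Corollary 1.4 follows from the three theorems and Lemma 3.2(2).

*Proof of Corollary 1.5.* Consider one experiment whose payoff is $\{0,1\}$-valued with mean $\rho$. Then $v_\theta\le s$ if and only if

$$\sup_{t>0}\big(-\ln(1-\rho+\rho e^{-t})-ts\big)\le\theta .$$

For $0\le s\le\rho$, the left side is the relative entropy in the definition of $s_\rho$. So $v_\theta=s_\rho(\theta)$. The displayed condition also shows that $v_\theta$ is nondecreasing in the mean.

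The rounding function that always returns the uniform distribution gives $S_\theta(c)\ge s_\rho(\theta)$. For the reverse inequality, fix $\varphi$ and let $p$ be its value at the uniform distribution. It suffices to find one configuration of completeness $1$ with uniform marginals whose payoff has mean at most $\rho$ under $p^w$.

For Max Cut, take $\mu$ uniform on $\{01,10\}$. The mean is $2p(0)p(1)\le\frac12$. In case 2, the mean of $P(z+a)$ under $p^w$ averages to $\rho$ over all $a$. Choose a shift for which it is at most $\rho$, and shift the given distribution accordingly. ∎

*Proof of Corollary 1.6.* We use known rounding functions [23], [10]. Let $\varphi(p)(a)=p(a)/w+(w-1)/(wq)$. By the inequality of arithmetic and geometric means,

$$\prod_i\varphi(\mu_i)(z_i)\ge\Big(\frac{\mu(z)}w+\frac{w-1}{wq}\Big)^w\ge q^{1-w}\mu(z).$$

Hence $S_0(c)\ge q^{1-w}c$ for all nonnegative payoffs and $0\le c\le1$. This includes Max Cut and Max DiCut. For Max Sat, setting a variable with marginal $p$ to true with probability $\frac14+\frac p2$ satisfies each clause with probability at least $\frac34$ of its LP value [10]. The algorithm now follows from Theorem 1.1 and $S_\theta\ge S_0-\sqrt{2\theta}$.

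For hardness, by Theorem 1.2 it suffices to find $c\in(0,1]$ with $S_0(c)\le\alpha c$.

- For Max Cut and for clauses of length two, Corollary 1.5 gives this with $c=1$.
- For Max DiCut, take $\mu$ uniform on $\{01,10\}$. Its completeness is $\frac12$, and every $\varphi$ achieves at most $\frac14$.
- For general predicates, choose $a\in\mathbb Z_q^w$ uniformly. Use the predicate $z=a$, with $\mu$ uniform on $\{a+(r,\dots,r):r\in\mathbb Z_q\}$. The completeness is $1/q$, and every $\varphi$ achieves exactly $q^{-w}$. ∎

*Proof of Corollary 1.7.* Use the alphabet $\{\pm1\}$, arity $1$, and two sorts with one pair each. Both have $P(z)=(z,-z)$. One has $Q(z)=z$, and the other has $Q(z)=-z$.

A configuration with $\mu$ uniform has completeness $0$. For any $\varphi$, one of the two sorts then has $Q=1$ with probability at most $\frac12$. Rescaling the calculation in Corollary 1.5 gives $S_\theta(0)\le2s_{1/2}(\theta)-1$.

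Apply Theorem 1.2 with $c=0$. The objectives are sets of a common size $m$ with $\ln k\le\theta m$. In the satisfiable case, some coloring gives every set a sum in $[-\varepsilon m,\varepsilon m]$. Otherwise, every coloring gives some set a sum of absolute value at least $(1-2s_{1/2}(\theta)-\varepsilon)m$. ∎

## 7. Appendix

### 7.1. Proof of Lemma 3.1

Put $\Psi_0=\mathbb E_{\mathcal E}\mathbb E_\nu Q$. The quantity $\Psi_t$ lies in $[-1,1]$ and is linear in $\mathcal E$. It is nonincreasing in $t$, by monotonicity of $L^t$ norms. Jensen's inequality and Hoeffding's lemma give

$$\Psi_0-t/2\le\Psi_t\le\Psi_0 .$$

*Part 1.* A supremum of affine functions is convex. Letting $t\to\infty$ shows that $v_\theta\ge-1$. The remaining claims follow from the displayed bounds, taking $t\to0$ when $\theta=0$ and $t=\sqrt{2\theta}$ otherwise.

*Part 2.* The function $v_\theta$ is also convex in $\theta$. Hence

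$$v_{(1-\gamma)\theta}\le(1-\gamma)v_\theta+\gamma v_0\le v_\theta+2\gamma.$$

*Part 3.* Let $T=\max(1,\theta/\gamma)$. For $t>T$,

$$\Psi_t-\theta/t\le\Psi_T\le(\Psi_T-\theta/T)+\gamma.$$

For $t<\gamma$,

$$\Psi_t-\theta/t\le\Psi_0-\theta/\gamma\le(\Psi_\gamma-\theta/\gamma)+\gamma/2.$$

*Part 4.* Apply part 3 with $\gamma/2$, so that only $t\le T=\max(1,2\theta/\gamma)$ need be considered. Suppose $\nu$ and $\nu'$ are within distance $\eta$. The two expectations of $e^{-tQ}$ are at least $e^{-t}$ and differ by at most $\eta(e^t-e^{-t})$. Their logarithms, divided by $t$, therefore differ by at most $\eta(e^{2t}-1)/t\le2e^{2T}\eta$.

The exceptional event in the coupling contributes at most $2\eta$. So $|\Psi_t(\mathcal E)-\Psi_t(\mathcal E')|\le4e^{2T}\eta$, and any $\eta\le\gamma e^{-2T}/8$ suffices. ∎
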